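# Euclidean Distance-based Flow Matching Generates an Inverse-Distance Reweighting of the Data in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Training Flow Matching with the Euclidean distance in place of its square turns the velocity into a conditional geometric median. Heilmann and Ochs proposed this objective for robustness and left open which distribution it generates. We answer the question in high dimension. For a regular target without dominant directions, the output is close in total variation to the target reweighted by the inverse distance to its mean. For well-conditioned mixtures of log-concave distributions in $\mathbb R^n$ with a common mean, the error is $n^{-1/2}$ up to logarithmic factors, and this rate is optimal. Each mixture weight is divided by the radius of its component. Contamination is therefore suppressed if it is more dispersed than the clean data, and amplified if it is less dispersed. The characterization extends to pseudo-Huber and other radial losses. Finally, we show that a contamination fraction slightly above $n^{-1/4}$ can collapse almost all generated samples to one point.

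## 1 Introduction

Flow Matching (FM) (Lipman et al., 2023) generates samples by integrating a vector field fitted by least squares. The optimal field reproduces the training distribution, including any contamination. Heilmann and Ochs (2026) therefore remove the square from the loss. They prove that the resulting method, $L_{2,1}$ Flow Matching, suppresses a contaminating point mass when the clean target is another point mass, or is bounded and far from the contaminant. In their experiments the method performs well on clean images, helps against noise, and does harm under blur. They leave the generated distribution undetermined.

We show that in high dimension this distribution has a closed form. If $Y\sim\mu$ is the target, the flow approximately generates
$$\mu^\sharp(dy)\ \propto\ \frac{\mu(dy)}{|y-\mathbb EY|}. \tag{1}$$
Changing the loss thus has the same effect as assigning one importance weight to each data point and running standard FM.

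More precisely, Theorem 3.1 proves (1) in total variation with a nonasymptotic error. Theorem 3.2 makes the error explicit for mixtures of log-concave distributions, and Theorem 3.3 treats other losses. We then compute the fraction of contaminated outputs. Theorem 4.2 shows that the generator can break down under a vanishing amount of contamination, although the geometric median has breakdown point $1/2$.

### 1.1 Related Work

The closest work is Heilmann and Ochs (2026). They compute the generated law for two-point targets, and show that it is exact when all conditional velocity laws are symmetric, as for Gaussian targets. Khrapov et al. (2024), Li and Dong (2026) and Kurucu et al. (2026) study robust losses and residual-based weights for diffusion and flow models. They assess the generated distributions experimentally.

The description of the geometric median as an inverse-distance weighted mean is due to Weiszfeld (1937). Minsker and Strawn (2024) combine it with small-ball estimates to bound the distance between mean and median by the order of the largest standard deviation. We use their argument as an a priori bound. To identify the generated law, we need a different center, an error of smaller order, and control of the Jacobian.

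Total variation bounds for probability flows were developed by Huang et al. (2024) and Li et al. (2024). Our assumption (A3) is a variant of the non-uniform Lipschitz condition of Jiao and Li (2024). Lemma A.3 uses the variance argument of stochastic localization (Eldan, 2013; Klartag, 2023). The view that mixture weights are decided at a particular noise level comes from Biroli et al. (2024).

## 2 Technical Background

Let $n\ge3$, and let $Y\sim\mu$ and $G\sim\mathcal N(0,I_n)$ be independent. Standard FM follows the laws $P_t^\mu$ of $X_t=(1-t)G+tY$. Translating $\mu$ by $b$ translates all trajectories considered below by $tb$, so we assume $\mathbb EY=0$.

For $0<t<1$ put $\sigma=(1-t)/t$. Let $p_\sigma$ be the density of $Y_\sigma=X_t/t=Y+\sigma G$. Given $Y_\sigma=x$, the posterior of $Y$ is
$$\pi_{\sigma,x}(dy)\propto e^{-|x-y|^2/(2\sigma^2)}\mu(dy).$$
Its mean $a_\sigma(x)$ and covariance $S_\sigma(x)$ satisfy $a_\sigma=x+\sigma^2\nabla\log p_\sigma$ and $Da_\sigma=S_\sigma/\sigma^2$.

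### 2.1 Euclidean distance regression objective

The $L_{2,1}$ objective is $\int_0^1\mathbb E|v_t(X_t)-(Y-G)|\,dt$. Let $m_\sigma(x)$ be the geometric median of $\pi_{\sigma,x}$. By Heilmann and Ochs (2026, Lemma 3.1), the optimal field gives the ODE
$$\frac{dZ_t}{dt}=\frac{m_\sigma(Z_t/t)-Z_t}{1-t},\qquad Z_0\sim\mathcal N(0,I_n). \tag{2}$$
At $t=0$ the posterior is $\mu$ itself. We write $\rho_t=\operatorname{Law}(Z_t)$.

### 2.2 Discussion of mathematical details

All proofs are in Appendix A. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letter $C$ denotes absolute constants. Our assumptions involve one parameter $\Lambda\ge\max(2,\log n)$.

- **(A1)** $\mu$ has a density bounded by $\Lambda^{n/2}$.
- **(A2)** $\mathbb E\exp(|Y|/\sqrt{\Lambda n})\le2$.
- **(A3)** $\mathbb P\big(\|S_\sigma(Y_\sigma)\|>\Lambda\sigma^2\big)\le n^{-\log n}$ for every $\sigma>0$.
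- **(A4)** $\operatorname{TV}(\operatorname{Law}(Y+v),\mu)\le e^\Lambda|v|$ for every $v\in\mathbb R^n$.

The first two say that the data are full-dimensional with radius about $\sqrt n$. The third bounds the Jacobian of the standard denoiser at typical inputs. The last is needed only for the limit $t\nearrow1$.

Let $\beta(\sigma)=n^{-1}(\mathbb E|a_\sigma(Y_\sigma)|^4)^{1/2}$. This measures the signal energy per coordinate that is recovered at noise level $\sigma$. Define
$$\vartheta=\sup_{\sigma>0}\Big\{\beta(\sigma)\min\Big(1,\frac{\sigma^2}{\sqrt n}\Big)+\sqrt{\beta(\sigma)}\,\min\Big(1,\frac{\sigma}{\sqrt n}\Big)\Big\}.$$
Since $\beta$ is nonincreasing and at most $C\Lambda$, we have $\vartheta\le\Lambda^C(\sigma^2/\sqrt n+\sqrt{\beta(\sigma)})$ for every $\sigma\ge1$. Thus $\vartheta$ is small if little energy is recovered at some noise level $\sigma\ll n^{1/4}$. This is what we mean by the absence of dominant directions.

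## 3 Inverse Distance Characterization

**Theorem 3.1.** *Assume (A1)–(A3). Then (2) has a unique solution on $[0,1)$ from every starting point, and*
$$\operatorname{TV}\big(\rho_t,P_t^{\mu^\sharp}\big)\le\Lambda^C\,(n^{-1/2}+\vartheta)\,\log\frac{e}{1-t}\qquad(0\le t<1).$$
*If (A4) also holds, the logarithm can be omitted, and*
$$\limsup_{t\nearrow1}\operatorname{TV}(\rho_t,\mu^\sharp)\le\Lambda^C(n^{-1/2}+\vartheta).$$

The median is the posterior mean with weights $1/|y-m|$. While $\sigma$ is large, $m$ is much shorter than $y$. The weights are then close to $1/|y|$ and can be moved into the prior. Once $\sigma\ll n^{1/4}$, the observation nearly determines both $|Y|$ and $|Y-m|$, so neither weight has any effect. In high dimension these two ranges of $\sigma$ overlap.

For mixtures of log-concave distributions, all assumptions can be verified from means and covariances.

**Theorem 3.2.** *Let $\mu=\sum_{k=1}^N\omega_k\mu_k$, where $\mu_k$ is log-concave with mean $b_k$ and covariance $\Sigma_k$. Suppose that $\Sigma_k\succeq L^{-1}I$ and $R_k^2:=\operatorname{tr}\Sigma_k\le Ln$ for some $L\ge2$. Put*
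$$\Delta=\max_k\|\Sigma_k\|+\max_{j,k}|b_j-b_k|,\qquad \omega_k^\sharp=\frac{\omega_k/R_k}{\sum_j\omega_j/R_j}.$$
*Then*
$$\limsup_{t\nearrow1}\operatorname{TV}\Big(\rho_t,\sum_k\omega_k^\sharp\mu_k\Big)\le\big(L\log(nN)\big)^C\frac{\Delta}{\sqrt n}.$$
*The same bound holds for $\limsup_{t\nearrow1}\operatorname{TV}(\rho_t,\mu^\sharp)$.*

The components may overlap arbitrarily and need no symmetry.

### 3.1 Comparison with standard Flow Matching

Up to the error in Theorem 3.1, the bias of the method on clean data equals
$$\operatorname{TV}(\mu,\mu^\sharp)=\frac12\,\mathbb E\left|\frac{|Y|^{-1}}{\mathbb E|Y|^{-1}}-1\right|.$$
In this regime the method reproduces its target precisely when the target lies in a thin shell. Theorem 3.2 with $N=1$ shows that it reproduces every isotropic log-concave distribution with error $(\log n)^Cn^{-1/2}$.

Neither error term in Theorem 3.1 can be removed. Gaussian targets are generated exactly (Heilmann and Ochs, 2026, Corollary 3.3). For $\mu=\mathcal N(0,I_n)$, the central limit theorem shows that $\operatorname{TV}(\mu,\mu^\sharp)$ has order $n^{-1/2}$, so our rate is optimal up to logarithmic factors. For covariance $\operatorname{diag}(n,1,\dots,1)$, assumptions (A1)–(A4) hold with $\Lambda=C\log n$, but $\operatorname{TV}(\mu,\mu^\sharp)$ stays bounded away from zero.

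### 3.2 Other radial losses

**Theorem 3.3.** *Replace the loss $|\cdot|$ by $\ell(|\cdot|)$, where $\ell'(s)=s\,e^{\psi(\log s)}$ with $\psi\in C^2(\mathbb R)$, $-1\le\psi'\le0$ and $|\psi''|\le1$. Let*
$$\mu^\ell(dy)\propto\frac{\ell'(|y|)}{|y|}\,\mu(dy).$$
*Under (A1)–(A3), the flow of the optimal field is well defined on $[0,1)$, and its law $\rho_t^\ell$ satisfies*
$$\operatorname{TV}\big(\rho^\ell_t,P_t^{\mu^\ell}\big)\le\Lambda^C(n^{-1/4}+\vartheta)\log\frac e{1-t}.$$

This covers $s^p$ for $1\le p\le2$. It also covers the pseudo-Huber loss $\sqrt{s^2+c^2}$, uniformly in $c$, whose weight is $(|y|^2+c^2)^{-1/2}$.

## 4 Robustness analysis

We now take $\mu=P^{\rm cont}=(1-\epsilon)P+\epsilon Q$ with $0<\epsilon<1/2$. Under standard FM, a fraction $\epsilon$ of the outputs is contaminated.

### 4.1 The generated contamination level

The following is the case $N=2$ of Theorem 3.2.

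**Corollary 4.1.** *Let $P$ and $Q$ be components as in Theorem 3.2, with radii $R_P$ and $R_Q$. Then*
$$\limsup_{t\nearrow1}\operatorname{TV}\big(\rho_t,(1-\epsilon^\sharp)P+\epsilon^\sharp Q\big)\le\frac{(L\log n)^C\Delta}{\sqrt n},\qquad \epsilon^\sharp=\frac{\epsilon R_P}{(1-\epsilon)R_Q+\epsilon R_P}.$$

Up to this error, the total variation distance to the clean target is multiplied by $\epsilon^\sharp/\epsilon$. This factor is below one exactly when $R_Q>R_P$.

Separation alone does not decide the outcome. Take $P=\mathcal N(0,I)$, $Q=\mathcal N(0,s^2I)$ and $\epsilon=1/10$. Then $s=3$ gives $\epsilon^\sharp=1/28$, while $s=1/3$ gives $\epsilon^\sharp=1/4$. In both cases $Q$ is asymptotically singular to $P$, at Wasserstein distance of order $\sqrt n$.

### 4.2 Collapse under vanishing contamination

Formula (1) suggests that contamination at the mean is especially harmful.

**Theorem 4.2.** *Let $P^{\rm cont}=(1-\epsilon)P+\epsilon\delta_0$.*

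*(a) Suppose that $P$ satisfies (A1) and $\int e^{\langle v,y\rangle}P(dy)\le e^{\Lambda|v|^2/2}$ for all $v$. With probability at least $1-\Lambda^Cn^{-1/4}/\epsilon$, the only solution of (2) is $Z_t=(1-t)Z_0$, which ends at $0$.*

*(b) Let $P=\mathcal N(0,I_n)$ and $\epsilon n^{1/4}\to0$. Fix $T>0$. For large $n$, every solution with $|Z_0|^2\ge n-T\sqrt n$ has a limit $Z_1$, and $|Z_1-Z_0|\le C_T\,\epsilon n^{1/4}$.*

For this attack on a Gaussian target, the threshold is therefore $n^{-1/4}$ up to logarithmic factors. Below it, the output is close to the clean sample $Z_0$. Above it, nearly every output is the contaminating point, while standard FM has total variation error only $\epsilon$.

### 4.3 Discussion and Limitations

Adding independent noise increases the radius of a distribution, and a contractive filter decreases it. Corollary 4.1 thus predicts improvement under noise and deterioration under blur. Both signs agree with Table 3 of Heilmann and Ochs (2026). This comparison is qualitative, because CIFAR-10 has dominant principal components and we do not claim that its $\vartheta$ is small.

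Our results concern population-optimal fields. Theorem 3.2 gives no information when component means differ by order $\sqrt n$. We also do not prove that a point mass at the mean is the worst possible contamination.

## 5 Conclusion

For regular high-dimensional targets without dominant directions, $L_{2,1}$ Flow Matching behaves like standard Flow Matching with weights $1/|y-\mathbb EY|$. This determines its bias on clean data and its effect on contamination. The generated law in the presence of dominant directions, and the exact breakdown point over all contaminations, remain open.

## A Proofs

### A.1 Reduction to a comparison of two fields

Let $p_\sigma^\sharp$ and $a_\sigma^\sharp$ be the smoothed density and the posterior mean for $\mu^\sharp$. Put
$$\mathcal R_\sigma=\sigma^{-1}|m_\sigma-a_\sigma^\sharp|+\|Dm_\sigma-Da_\sigma^\sharp\|_F.$$

**Lemma A.1.** *Under (A1) and (A2), equation (2) has a unique solution on $[0,1)$ from every point, and*
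$$\operatorname{TV}\big(\rho_t,P_t^{\mu^\sharp}\big)\le\int_{(1-t)/t}^\infty\|\mathcal R_\sigma\|_{L^2(p_\sigma^\sharp)}\frac{d\sigma}\sigma .$$

*Proof.* The median at $(t,z)$ is the unique zero of
$$c\mapsto\int\frac{y-c}{|y-c|}\exp\Big(-\frac{|z-ty|^2}{2(1-t)^2}\Big)\mu(dy).$$
Since $\mu$ has a bounded density and finite moments, this map is $C^1$ in $(t,z,c)$, including at $t=0$. Its derivative in $c$ is negative definite. By the implicit function theorem the field in (2) is $C^1$, which gives local existence and uniqueness.

In the variables $x=z/t$ and $s=-\log\sigma$, the ODE reads $dx/ds=m_\sigma(x)-x$. Jensen's inequality and minimality of the median give
$$|m_\sigma-a_\sigma|\le\sqrt{\operatorname{tr}S_\sigma}. \tag{3}$$
The posterior weight decreases in $|y-x|$, so
$$|a_\sigma-x|^2+\operatorname{tr}S_\sigma=\int|y-x|^2\,d\pi_{\sigma,x}\le\mathbb E|Y-x|^2.$$
The field therefore grows at most linearly, and solutions extend to $[0,1)$.

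Let $\Phi_s$ be the flow started at a finite $s_0$, and let $U=m-a^\sharp$. The heat equation reads $\partial_sp^\sharp+\operatorname{div}(p^\sharp(a^\sharp-x))=0$. Hence
$$\partial_s\big[p^\sharp(\Phi_s)\det D\Phi_s\big]=\operatorname{div}(p^\sharp U)(\Phi_s)\det D\Phi_s.$$
Integrating in $s$ and $x$ shows that the total variation distance grows by at most $\int\|\operatorname{div}(p^\sharp U)\|_{L^1(dx)}\,ds$.

For a smooth compactly supported field $V$, two integrations by parts give
$$\int\frac{(\operatorname{div}(p^\sharp V))^2}{p^\sharp}=\int\Big[\operatorname{tr}\big((DV)^2\big)-\langle\nabla^2\log p^\sharp\,V,V\rangle\Big]p^\sharp\le\int\Big[\|DV\|_F^2+\frac{|V|^2}{\sigma^2}\Big]p^\sharp.$$
The inequality extends to $U$ by cutoff, mollification and Fatou's lemma. Cauchy–Schwarz then gives $\|\operatorname{div}(p^\sharp U)\|_{L^1(dx)}\le\|\mathcal R_\sigma\|_{L^2(p^\sharp_\sigma)}$.

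As $t\searrow0$, the injective maps $Z_0\mapsto Z_t$ tend to the identity locally in $C^1$. By Scheffé's lemma, both $\rho_t$ and $P_t^{\mu^\sharp}$ tend to $\mathcal N(0,I)$ in total variation. We may thus let $s_0\to-\infty$. ∎

### A.2 Posterior estimates

Assume (A1)–(A3). We may suppose that $n$ is large and $\Lambda\le n$, since otherwise the claimed bounds exceed one. Fix $\sigma$ and evaluate all fields at $x=Y_\sigma$. Write $\mathbb E_x$ and $\operatorname{Var}_x$ for conditioning on $Y_\sigma$. Put
$$\tau=\frac{\sigma}{1+\sigma}=1-t,\qquad\chi=\min\Big(1,\frac{\sqrt n}\sigma\Big),\qquad r=|Y-m|,\qquad\eta=\frac{Y-a}\sigma,\qquad J=\frac S{\sigma^2}.$$

Call a random variable $\mathcal E\ge0$ *negligible* if $\|\mathcal E\|_{L^q}\le n^{-q}$ for every $q\ge1$ and $n\ge n_0(q)$, uniformly in $\mu$, $\Lambda$ and $\sigma$. Write $A\prec B$ if $|A|\le(\Lambda^C+\mathcal E)B$ with $\mathcal E$ negligible. Write $A\asymp B$ if $A\prec B$ and $B\prec A$.

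By Hölder's inequality, $\prec$ is transitive and compatible with sums and products. It is preserved by $\mathbb E_x$ when $B$ is a function of $Y_\sigma$. Two further rules follow from the definition.

- **(R1)** If $A\ge0$ and $\mathbb P(A\ge v)\le v^{-n}$ for all $v\ge1$, then $A\prec1$, because $A\mathbf 1_{A>2}$ is negligible.
- **(R2)** Let $0\le h\prec1$, and let $g$ be a nonnegative scalar or positive semidefinite matrix with $\|g\|\prec n^C$. Then $\mathbb E_x[hg]\preceq\Lambda^C\mathbb E_xg+\mathcal EI$ with $\mathcal E$ negligible.

**Lemma A.2.** *We have*
$$|Y|\asymp\sqrt n,\qquad r\asymp\tau\sqrt n,\qquad|Y-a|\prec\tau\sqrt n,\qquad\|J\|\prec\chi^2,\qquad\tau^2n\prec\operatorname{tr}S-\|S\|.$$

*Proof.* Assumption (A2) gives $|Y|\prec\sqrt n$, and also $|G|\prec\sqrt n$. Since
$$Y-a=Y-\mathbb E_xY=-\sigma(G-\mathbb E_xG),$$
we get $|Y-a|\prec\tau\sqrt n$. By (3), $r\prec\tau\sqrt n$. It also follows that $\|J\|\prec n/\sigma^2$. Moreover $\|J\|\le\mathbb E_x|G|^2$, so (A3) makes $(\|J\|-\Lambda)_+$ negligible. Thus $\|J\|\prec\chi^2$.

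A ball of radius $\varrho$ has volume at most $(5\varrho/\sqrt n)^n$. With (A1) and (R1), this gives $\sqrt n\prec|Y|$.

Let $R=(1+\sigma)\sqrt n$ and consider the probability density
$$g(x)=\frac{\min(1,(R/|x|)^{2n})}{2\operatorname{vol}(B_R)}.$$
Since $\mathbb E[(g/p_\sigma)(Y_\sigma)]=1$, Markov's inequality and (R1) give $(g/p_\sigma)^{1/n}\prec1$. As $|Y_\sigma|\prec R$, we obtain $p_\sigma^{-1/n}\prec1+\sigma$. The posterior density is therefore at most $M^n$, where
$$M=\sqrt\Lambda\,\sigma^{-1}p_\sigma^{-1/n}\prec1/\tau.$$
The volume bound, applied conditionally on $Y_\sigma$, and (R1) give $\sqrt n/(5Mr)\prec1$. Hence $\tau\sqrt n\prec r$.

Gaussians maximize entropy for a given covariance, so $\det S\ge(18M^2)^{-n}$. The arithmetic-geometric mean inequality for the $n-1$ smallest eigenvalues yields
$$\operatorname{tr}S-\|S\|\ge\frac{n-1}{18M^2}\big(18M^2\|S\|\big)^{-1/(n-1)}.$$
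Since $M^2\|S\|\prec n$, the last claim follows. ∎

**Lemma A.3.** *Let $\kappa=\sup\operatorname{Var}_x\langle B\eta,\eta\rangle$, with the supremum over symmetric $B$ such that $\|B\|_F\le1$. Then $\kappa\prec\chi^4$.*

*Proof.* We have $\kappa\le\mathbb E_x|\eta|^4\prec n^2/\sigma^4$, so it remains to show $\kappa\prec1$.

Observe in addition $W_\theta=\theta\eta+\mathsf B_\theta$, where $\mathsf B$ is an independent Brownian motion. A subscript $\theta$ denotes conditioning on $(Y_\sigma,W_\theta)$. This pair has the posterior of a single observation at noise level $\sigma/\sqrt{1+\theta}$. Hence $\mathcal E_\theta=(\|\operatorname{Cov}_\theta\eta\|-\Lambda)_+$ is negligible, uniformly in $\theta$.

Let $g=\langle B\eta,\eta\rangle$ and $V(\theta)=\mathbb E_x\operatorname{Var}_\theta g$. By the filtering equation, the martingale $\mathbb E_\theta g$ has diffusion coefficient $\operatorname{Cov}_\theta(g,\eta)$. Therefore
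$$-V'(\theta)=\mathbb E_x|\operatorname{Cov}_\theta(g,\eta)|^2\le\mathbb E_x\big[\|\operatorname{Cov}_\theta\eta\|\operatorname{Var}_\theta g\big]\le\Lambda V(\theta)+\mathbb E_x[\mathcal E_\theta|\eta|^4].$$
Grönwall's inequality gives $V(0)\le eV(1/\Lambda)+\mathcal E$, where $\mathcal E$ is negligible and does not depend on $B$.

The estimator $\theta^{-2}\langle BW_\theta,W_\theta\rangle-\theta^{-1}\operatorname{tr}B$ of $g$ has conditional mean squared error $4\operatorname{tr}(B^2J)/\theta+2\|B\|_F^2/\theta^2$. Thus $V(1/\Lambda)\le4\Lambda\|J\|+2\Lambda^2\prec1$. ∎

The next lemma is the main estimate.

**Lemma A.4.** *We have $\mathcal R_\sigma\prec\chi\,\Theta$, where*
$$\Theta=\frac1{\sqrt n}+\min\Big(1,\frac{\sigma^2}{\sqrt n}\Big)\frac{|a|^2}n+\min\Big(1,\frac\sigma{\sqrt n}\Big)\frac{|a|}{\sqrt n}+\frac{\|S\|_F}{n\tau^2}.$$

*Proof.* Define
$$w=\frac{r^{-1}}{\mathbb E_xr^{-1}},\qquad w^\sharp=\frac{|Y|^{-1}}{\mathbb E_x|Y|^{-1}},\qquad F^2=\mathbb E_x(w-w^\sharp)^2.$$
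Both weights are $\asymp1$ by Lemma A.2. The median equation gives $m=\mathbb E_x[wY]$, and Bayes' rule gives $a^\sharp=\mathbb E_x[w^\sharp Y]$.

Put $d=\mathbb E_x[w\eta]=(m-a)/\sigma$ and $J_w=\mathbb E_x[w\eta\eta^\top]-dd^\top$. Define $d^\sharp$ and $J_{w^\sharp}$ in the same way. By Cauchy–Schwarz, $|d|+|d^\sharp|\prec\|J\|^{1/2}$. Let $u=(Y-m)/r$. Differentiating the median equation and Bayes' rule in $x$ gives
$$Dm=(I-K)^{-1}J_w,\qquad K=\mathbb E_x[w\,uu^\top],\qquad Da^\sharp=J_{w^\sharp}. \tag{4}$$

*Step 1: reduction to $F$.* Since $\mathbb E_x(w-w^\sharp)=0$, testing against unit vectors and against matrices of unit Frobenius norm gives
$$|d-d^\sharp|\le F\|J\|^{1/2},\qquad\big\|\mathbb E_x[(w-w^\sharp)\eta\eta^\top]\big\|_F\le F\sqrt\kappa.$$
By Lemmas A.2 and A.3,
$$\sigma^{-1}|m-a^\sharp|+\|J_w-Da^\sharp\|_F\prec\chi F. \tag{5}$$

*Step 2: the matrix $K$.* For a unit vector $v$, let $r_v^2=r^2-\langle Y-m,v\rangle^2$. By Cauchy–Schwarz,
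$$1-\langle Kv,v\rangle=\mathbb E_x\Big[\frac{wr_v^2}{r^2}\Big]\ge\frac{(\mathbb E_xr_v^2)^2}{\mathbb E_x[r^4/w]}\ge\frac{(\operatorname{tr}S-\|S\|)^2}{\mathbb E_x[r^4/w]}.$$
Lemma A.2 gives $\|(I-K)^{-1}\|\prec1$. By (R2),
$$0\preceq K\preceq\Lambda^C\,\frac{S+\sigma^2dd^\top}{n\tau^2}+\mathcal EI,$$
so $\|K\|_F\prec\Theta$. Rule (R2) and the bound $w|\eta|^2\prec n/\sigma^2$ give $\|J_w\|\prec\chi^2$. Therefore
$$\|Dm-J_w\|_F=\|(I-K)^{-1}KJ_w\|_F\prec\chi\Theta. \tag{6}$$

*Step 3: the weights agree.* Let $\lambda=r/(\tau|Y|)\asymp1$, so that $w^\sharp=w\lambda/\mathbb E_x[w\lambda]$. Let $Y'$ be a conditionally independent copy of $Y$ given $Y_\sigma$, and mark its associated quantities with primes. Then
$$w-w^\sharp=\frac{w\,\mathbb E[w'(\lambda'-\lambda)\mid Y_\sigma,Y]}{\mathbb E_x[w\lambda]}.$$
By Jensen's inequality, $F^2\le\mathbb E_x[h(\lambda^2-\lambda'^2)^2]$ for some $h\prec1$.

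Put $\delta=|Y|^2-r^2=2\langle Y,m\rangle-|m|^2$ and $T=|r^2-r'^2|/(n\tau^2)\prec1$. We have the identity
$$\lambda^2-\lambda'^2=\frac{(r^2-r'^2)\delta'+r'^2(\delta'-\delta)}{\tau^2|Y|^2|Y'|^2}.$$
Consequently
$$|\lambda^2-\lambda'^2|\prec\frac{T|\delta'|+|\delta-\delta'|}n\prec T\,\frac{|a|^2+|m|^2}n+\frac{|\langle Y-a,m\rangle|+|\langle Y'-a,m\rangle|}n. \tag{7}$$
Since $r^2=\sigma^2|\eta-d|^2$, Lemma A.3 gives
$$\operatorname{Var}_x(r^2)\le\sigma^4(2n\kappa+8\|J\||d|^2)\prec\sigma^4n.$$
Hence
$$(\mathbb E_xT^2)^{1/2}\prec\alpha:=\min\big(1,(1+\sigma)^2/\sqrt n\big).$$
Also $|m|\prec|a|+\|S\|^{1/2}$ and $\mathbb E_x\langle Y-a,m\rangle^2\le\|S\||m|^2$. Applying (R2) to (7) gives
$$F\prec\frac1{\sqrt n}+\frac{\alpha|a|^2+\|S\|^{1/2}|a|+\|S\|}n.$$
Because $|a|^2\prec n$ and $\|S\|^{1/2}\prec\min(\sigma,\sqrt n)$, we get $F\prec\Theta$. Together with (5) and (6), this proves the lemma. ∎

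### A.3 Proof of Theorem 3.1

We have $p_\sigma^\sharp/p_\sigma=\mathbb E_x|Y|^{-1}/\mathbb E|Y|^{-1}\prec1$ and $n^{-1/2}\le\Theta\prec1$. Lemma A.4 therefore gives
$$\|\mathcal R_\sigma\|_{L^2(p_\sigma^\sharp)}\le\Lambda^C\chi\|\Theta\|_{L^2}.$$
We insert this into Lemma A.1. The range $\sigma\ge n$ contributes at most $\Lambda^Cn^{-1/2}$, because $\chi=\sqrt n/\sigma$ there.

For all $\sigma$, the first three terms of $\Theta$ have $L^2$ norm at most $n^{-1/2}+\vartheta$. For $\sigma\le1$, the last term is $\prec n^{-1/2}$, since $\|S\|_F\le\sqrt n\|S\|$.

It remains to integrate the last term over $1\le\sigma\le n$. As a function of $\sigma^{-2}$, the posterior mean is a martingale that starts at $0$ and has diffusion matrix $S$. Thus
$$\int_{\sigma_0}^\infty2\sigma^{-3}\,\mathbb E\|S_\sigma\|_F^2\,d\sigma=\mathbb E|a_{\sigma_0}|^2\le n\beta(\sigma_0).$$
For $\sigma_0\ge1$, Cauchy–Schwarz gives
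$$\int_{\sigma_0}^{2\sigma_0}\chi\,\frac{(\mathbb E\|S_\sigma\|_F^2)^{1/2}}{n\tau^2}\frac{d\sigma}\sigma\le C\min\Big(1,\frac{\sigma_0}{\sqrt n}\Big)\sqrt{\beta(\sigma_0)}\le C\vartheta.$$
There are at most $C\log(n/(1-t))$ dyadic intervals between $(1-t)/t$ and $n$. This proves the first bound.

*The terminal limit.* We first record that $h_0(c)=\mathbb E|G-c|$ satisfies
$$|\nabla h_0(c)|\ge C^{-1}\min(1,|c|/\sqrt n). \tag{8}$$
Indeed, $h_0$ is radial and convex. Its second derivative along a ray, at distance $s\le\sqrt n$, is
$$\mathbb E\frac{|G|^2-G_1^2}{\big((s-G_1)^2+|G|^2-G_1^2\big)^{3/2}}\ge\frac1{C\sqrt n}.$$

Assume (A4) and let $\sigma\le1$. Put $\xi=(Y-Y_\sigma)/\sigma=-G$ and
$$\zeta=\sigma+\operatorname{TV}\big(\operatorname{Law}(\xi\mid Y_\sigma),\mathcal N(0,I)\big).$$
The expectation of the second term is the distance between the joint law of $(Y_\sigma,G)$ and the product of its marginals. Conditioning on $G$ and using (A4) gives $\mathbb E\zeta\le Ce^\Lambda\sigma\sqrt n$.

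We use the Cauchy–Schwarz inequality in the form
$$\Big|\int g\,d(\nu-\nu')\Big|^2\le2\operatorname{TV}(\nu,\nu')\int|g|^2\,d(\nu+\nu'). \tag{9}$$
Since $|Y-Y'|\prec\sigma\sqrt n$, we have $\mathbb E_x|w^\sharp-1|\prec\sigma$. So the $w^\sharp$-weighted posterior of $\xi$ is at distance $\prec\zeta$ from $\mathcal N(0,I)$. Taking $g=\xi$ and $g=\xi\xi^\top$ in (9) gives
$$\sigma^{-1}|a^\sharp-x|+\|Da^\sharp-I\|_F\prec n^C\sqrt\zeta.$$

Let $c=(m-x)/\sigma$, so that $u=(\xi-c)/|\xi-c|$ and $|c|\prec\sqrt n$. From $\mathbb E_xu=0$ we get $|\nabla h_0(c)|\le2\zeta$. By (8), $|c|\prec\sqrt n\,\zeta$.

Formula (4) can be written as $Dm=H^{-1}\mathbb E_x[u\xi^\top]$, where
$$H=\mathbb E_x[D_\xi u]=(I-K)\,\mathbb E_x|\xi-c|^{-1},\qquad\|H^{-1}\|\prec\sqrt n.$$
By Gaussian integration by parts, $g=u\xi^\top-D_\xi u$ has mean zero under $\mathcal N(0,I)$. Its second moment is $\prec n$ under both the posterior and the Gaussian. Hence (9) gives $\|Dm-I\|_F\prec n\sqrt\zeta$.

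Altogether $\mathcal R_\sigma\prec n^C\sqrt\zeta$, and so $\|\mathcal R_\sigma\|_{L^2(p^\sharp_\sigma)}\le n^C(e^\Lambda\sigma)^{1/4}$. For a large absolute constant $C'$, the range $\sigma\le e^{-C'\Lambda}$ contributes at most $n^{-1/2}$. The first part of the proof covers the remaining range, with the logarithm bounded by $C\Lambda$. Finally, $P_t^{\mu^\sharp}\to\mu^\sharp$ in total variation, because $\mu^\sharp$ has a density. ∎

### A.4 Proof of Theorem 3.2

**Lemma A.5.** *A mixture of $N$ log-concave densities satisfies (A3) with $\Lambda=C\log^6(nN)$.*

*Proof.* Let $p_k$ and $a_k$ be the smoothed density and posterior mean for $\mu_k$, and let $\gamma_k=\omega_kp_k/p_\sigma$. By the Brascamp–Lieb inequality, the posterior of $Y/\sigma$ under each component has Poincaré constant at most $1$. Let $j$ be the component from which $Y$ is drawn. The law of total covariance gives
$$\|J\|\le1+\sum_k\gamma_k|a_k-a_j|^2/\sigma^2. \tag{10}$$

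Fix $j$, $k$ and $Y=y$, and put $f(g)=\log(p_k/p_j)(y+\sigma g)$. Then $\nabla f=(a_k-a_j)/\sigma$ and $\|\nabla^2f\|\le1$. Let $D^2=\mathbb E_G|\nabla f(G)|^2$.

*Step 1: higher derivatives.* We iterate the Poincaré inequality on polynomials, as Kothari and Steinhardt (2017) do. Let $\xi$ have Poincaré constant at most $1$, and define
$$A_l(\xi)=\nabla_v^l\,\frac{e^{\langle v,\xi\rangle}}{\mathbb Ee^{\langle v,\xi\rangle}}\Big|_{v=0}.$$
For $l\ge1$ we have $\mathbb EA_l=0$. For a symmetric $l$-tensor $B$ with slices $B_i$, we have $\partial_i\langle B,A_l\rangle=l\langle B_i,A_{l-1}\rangle$. Induction gives $\mathbb E\langle B,A_l\rangle^2\le l!^2\|B\|_F^2$.

The $i$th slice of the cumulant tensor of order $l+1$ is $\operatorname{Cov}(\xi_i,A_l)$, so its Frobenius norm is at most $l!$. The derivatives of $f$ are differences of such tensors. Hence $\|\nabla^{l+1}f\|_F\le2\sqrt n\,l!$ everywhere.

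*Step 2: the Hessian.* Let $c_i$ be the squared $L^2$ norm of the Hermite component of $\nabla f$ of degree $i$. Then
$$\sum_ic_i=D^2,\qquad\sum_iic_i=\mathbb E_G\|\nabla^2f\|_F^2,\qquad\sum_ii(i-1)\cdots(i-l+1)c_i\le4n\,l!^2.$$
Take $l=\lceil\log4n\rceil+1$ and $i_0=2el^2$. Using $l!\le l^{l-1}$, we obtain
$$\sum_{i>i_0}ic_i\le4n\,l!^2(2/i_0)^{l-1}\le1.$$
Thus $\mathbb E_G\|\nabla^2f\|_F^2\le i_0D^2+1$.

*Step 3: a large gradient forces a small likelihood ratio.* Let $s=1/(2i_0+2)$. In $\mathbb E_Ge^f$, substitute the diffeomorphism $g\mapsto g+s\nabla f(g)$ and apply Jensen's inequality. This gives
$$\log\mathbb E_Ge^f\ge\mathbb E_G\Big[f(G+s\nabla f)-s\langle G,\nabla f\rangle-\tfrac{s^2}2|\nabla f|^2+\log\det(I+s\nabla^2f)\Big].$$
We have $f(G+s\nabla f)\ge f+(s-s^2/2)|\nabla f|^2$ and
$$\log\det(I+s\nabla^2f)\ge s\operatorname{tr}\nabla^2f-s^2\|\nabla^2f\|_F^2.$$
The trace term cancels $s\langle G,\nabla f\rangle$ in expectation. By Step 2,
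$$\mathbb E_Gf\le\log\mathbb E_Ge^f+1-\frac{D^2}{4(i_0+1)}. \tag{11}$$

*Step 4: tails.* Let $H=2\log(nN)$. Each of the following fails with probability at most $e^{-H^2}$:
$$\log\mathbb E_Ge^f\le H^2,\qquad|\nabla f|\le D+2H,\qquad f\le\mathbb E_Gf+CH(D+H).$$
The first follows from Markov's inequality, because $\mathbb E_Ge^f$ has mean one over $y\sim\mu_j$. The second is Gaussian concentration. The third follows from the Gaussian inequality $\|f-\mathbb E_Gf\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$ with $q=H^2$. In addition, $\omega_j\ge e^{-H^2}$ except with probability $Ne^{-H^2}$.

These bounds hold for all $k$ outside an event of probability $4Ne^{-H^2}\le n^{-\log n}$. Since $\gamma_k\le e^f/\omega_j$, they combine with (11) to give
$$\log\gamma_k\le CH^2+CHD-\frac{D^2}{CH^2}.$$
If $D\ge C'H^3$ with $C'$ large, then $\gamma_k|\nabla f|^2\le1/N$. Otherwise $|\nabla f|^2\le CH^6$. By (10), $\|J\|\le CH^6$. ∎

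*Proof of Theorem 3.2.* We may assume $\Delta\le\sqrt n$. Note that $|b_k|\le\Delta$ and $\Delta\ge1/L$. We use the following facts about a log-concave density $f$ with covariance $\Sigma$.

- It satisfies $\|f\|_\infty^{1/n}(\det\Sigma)^{1/(2n)}\le C\sqrt{\log n}$, and its inverse Cheeger constant is at most $C\sqrt{\|\Sigma\|\log n}$ (Klartag, 2023, Theorems 1.1 and 1.2).
- Consequently $\|g-\mathbb Eg\|_{L^q(f)}\le C\sqrt{\|\Sigma\|\log n}\,\|\nabla g\|_{L^q(f)}$ for $1\le q\le2$ (Bobkov and Houdré, 1997).
- If $f$ is smooth and isotropic, then $\int|\nabla f|\le Cn$ (see Eskenazis et al., 2026, Theorem 1.3).

Take $\Lambda=(L\log(nN))^C$. The first fact gives (A1). Borell's lemma on exponential tails of norms gives (A2), and Lemma A.5 gives (A3). The third fact gives (A4) by approximation.

To bound $\vartheta$, first let $Y\sim\mu_k$. Given $\varphi$ with $\|\varphi(Y_\sigma)\|_{L^{4/3}}\le1$, put $\bar\varphi(y)=\mathbb E\varphi(y+\sigma G)$. Then $\nabla\bar\varphi(y)=\sigma^{-1}\mathbb E[\varphi(y+\sigma G)G]$, so Hölder's inequality gives $\|\nabla\bar\varphi\|_{L^{4/3}(\mu_k)}\le2/\sigma$. The second fact and duality yield, for each coordinate $i$,
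$$\|(a_k-b_k)_i\|_{L^4}\le\frac{C\sqrt{\Delta\log n}}\sigma\,\|(Y-b_k)_i\|_{L^4}\le\frac{C\sqrt{\Delta\,(\Sigma_k)_{ii}\log n}}\sigma.$$
For the mixture, $a=\mathbb E_x[a_j]$ with $j$ the random component. Summing the squares over $i$ and applying Jensen's inequality gives
$$\sqrt{\beta(\sigma)}\le\frac\Delta{\sqrt n}+\frac{C\sqrt{L\Delta\log n}}\sigma.$$
Hence $\vartheta\le\Lambda^C\Delta/\sqrt n$, and Theorem 3.1 gives the claim for $\mu^\sharp$.

Under $\mu_k$ we have
$$\mathbb E(|Y-b_k|-R_k)^2\le2\operatorname{Var}|Y-b_k|\le C\Delta\log n.$$
The density bound gives $\mathbb E|Y|^{-2}\le C\Lambda/n$. By Cauchy–Schwarz,
$$\int\Big|\frac{R_k}{|y|}-1\Big|\,\mu_k(dy)\le\frac{\Lambda^C\Delta}{\sqrt n}.$$
Summing with the weights $\omega_k^\sharp$ and normalizing bounds $\operatorname{TV}(\mu^\sharp,\sum_k\omega_k^\sharp\mu_k)$ by the same quantity. ∎

### A.5 Proof of Theorem 3.3

Let $W(s)=\ell'(s)/s$. The optimal field has the form (2), where $m$ now minimizes $\mathbb E_x\ell(|Y-m|/\tau)$. Its first-order condition is $\mathbb E_x[W(r/\tau)(Y-m)]=0$. Since $W(s)\le W(1)\max(1,1/s)$ and $\psi'\ge-1$, the implicit function argument of Lemma A.1 applies.

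The function $\ell$ is convex and increasing, and $\ell(\sqrt{\cdot})$ is concave. Thus
$$\ell(|m-a|/\tau)\le\mathbb E_x\ell(r/\tau)\le\mathbb E_x\ell(|Y-a|/\tau)\le\ell(\sqrt{\operatorname{tr}S}/\tau).$$
So (3) holds, and Lemmas A.1–A.3 carry over with $\mu^\ell$ in place of $\mu^\sharp$.

In Lemma A.4, take normalized weights $w\propto W(r/\tau)$ and $w^\sharp\propto W(|Y|)$. Since $|\psi'|\le1$, both weights and the density $d\mu^\ell/d\mu$ are $\asymp1$. Formula (4) holds with
$$K=\mathbb E_x\big[w\,|\psi'(\log(r/\tau))|\,uu^\top\big]\preceq\mathbb E_x[w\,uu^\top].$$
Steps 1 and 2 are therefore unchanged.

In Step 3, the ratio $w^\sharp/w$ is proportional to $e^\phi\asymp1$, where $\phi=\psi(\log|Y|)-\psi(\log|Y|+\log\lambda)$. The bounds on $\psi'$ and $\psi''$ give
$$|\phi(Y)-\phi(Y')|\le|\log\lambda-\log\lambda'|+|\log\lambda'|\,\big|\log|Y|-\log|Y'|\big|.$$
From $\lambda^2=(1-\delta/|Y|^2)/\tau^2$ and $|Y|^2=r^2+\delta$ we obtain
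$$|\log\lambda'|\prec\min(1,1/\sigma)+|\delta'|/n,\qquad\big|\log|Y|-\log|Y'|\big|\prec T+|\delta-\delta'|/n.$$
The only term not already in (7) is $T\min(1,1/\sigma)$. Its conditional $L^2$ norm is $\prec\alpha\min(1,1/\sigma)\le4n^{-1/4}$. Thus $\mathcal R_\sigma\prec\chi(\Theta+n^{-1/4})$, and the first part of Section A.3 completes the proof. ∎

### A.6 Proof of Theorem 4.2

Put $z=t/(1-t)$ and $\xi_z=Z_t/(1-t)$. Equation (2) becomes $d\xi_z/dz=m$. The posterior at $\xi_z=g$ is proportional to $k_z(g,y)P^{\rm cont}(dy)$, where
$$k_z(g,y)=e^{z\langle g,y\rangle-z^2|y|^2/2}.$$
In this proof $Y\sim P$ and $\hat y=y/|y|$.

**(a)** Let $V_z(g)=\int\hat y\,k_z(g,y)P(dy)$. If $|V_z(g)|<\epsilon$, the subgradient condition shows that $0$ is the unique median. This strict inequality is an open condition on $(z,g)$. Therefore, if $\sup_z|V_z(Z_0)|<\epsilon$, the only solution is $\xi_z\equiv Z_0$.

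Let $\Omega=\{|G|^2\le n+\sqrt n\log n\}$. Its complement has probability at most $e^{-(\log n)^2/C}$. By Markov's inequality, it suffices to prove
$$\mathbb E\Big[\mathbf 1_\Omega\sup_z|V_z(G)|\Big]\le\Lambda^Cn^{-1/4}. \tag{12}$$
Put $r_0=\sqrt{n/\Lambda}/40$, $b^2=48\sqrt n\log n$ and $z_1=b/r_0$. Then $n^{-1/4}\le z_1\le\Lambda^Cn^{-1/4}$. By (A1), $\mathbb P(|Y|\le r_0)\le e^{-2n}$. We may assume $\Lambda^2z_1^4\le1/2$, since otherwise the theorem is trivial.

*Late times.* We use a cancellation of the Gaussian density familiar from Ball (1993). Let $z\ge z_1$, $|y|>r_0$ and $g_1=\langle G,\hat y\rangle$. Then $z|y|\ge b$, so
$$k_z(G,y)\le e^{-b^2/4}+e^{g_1^2/2}\mathbf 1_{g_1>b/4}.$$
On $\Omega\cap\{g_1>b/4\}$ we have $g_1\le\sqrt{2n}$ and $|G|^2-g_1^2\le n-2\sqrt n\log n$. The variable $|G|^2-g_1^2$ is chi-squared with $n-1$ degrees of freedom and independent of $g_1$. Its lower tail gives
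$$\mathbb E\big[\mathbf 1_\Omega\,e^{g_1^2/2}\mathbf 1_{g_1>b/4}\big]\le\sqrt{2n}\,e^{-(\log n)^2/C}.$$
On $\Omega$ we always have $k_z\le e^n$, so the set $\{|y|\le r_0\}$ contributes at most $e^{-n}$. This proves (12) for the supremum over $z\ge z_1$.

*Early times.* Let $T_sf(g)=\mathbb Ef(sg+\sqrt{1-s^2}\,G)$ be the Mehler operator. For $z\le z_1$ we have $V_z=T_{z/z_1}V_{z_1}$. The maximal inequality for symmetric Markov semigroups (Stein, 1970, Chapter IV) gives, for $p>1$,
$$\Big\|\sup_{z\le z_1}|V_z|\Big\|_{L^p}\le\frac p{p-1}\|V_{z_1}\|_{L^p}. \tag{13}$$
We bound the right-hand side by interpolation.

Let $Y'$ be an independent copy of $Y$. Applying the sub-Gaussian bound twice gives
$$\|V_{z_1}\|_{L^2}^2\le\mathbb Ee^{z_1^2\langle Y,Y'\rangle}\le\mathbb Ee^{\Lambda z_1^4|Y|^2/2}\le(1-\Lambda^2z_1^4)^{-n/2}\le e^{\Lambda^2z_1^4n}.$$

For a unit vector $v$, splitting at $|Y|=r_0$ shows that $\mathbb E\exp(n\langle\hat Y,v\rangle^2/(C\Lambda^2))\le3$. By the variational formula for entropy, every probability measure $\nu$ satisfies
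$$n\Big|\int\hat y\,d\nu\Big|^2\le C\Lambda^2\big(1+\operatorname{KL}(\nu\|P)\big).$$
Apply this to the posterior given $z_1Y+G$. Its mean relative entropy is the mutual information, which is at most $z_1^2\Lambda n/2$. Hence
$$\|V_{z_1}\|_{L^1}=\mathbb E\big|\mathbb E[\hat Y\mid z_1Y+G]\big|\le\Lambda^Cn^{-1/4}.$$

Take $\theta=(\Lambda^2z_1^4n+\log n)^{-1}$ and $1/p=1-\theta/2$. Then $p/(p-1)=2/\theta\le\Lambda^C$, and
$$\|V_{z_1}\|_{L^p}\le\|V_{z_1}\|_{L^1}^{1-\theta}\|V_{z_1}\|_{L^2}^\theta\le\Lambda^Cn^{-1/4}.$$
With (13), this completes the proof of (12).

**(b)** Let $U_z=\xi_z/\sqrt{1+z^2}=Z_t/\sqrt{t^2+(1-t)^2}$. The clean posterior is the law of $(zU_z+G)/\sqrt{1+z^2}$. Write $m=(zU_z+c)/\sqrt{1+z^2}$. Then
$$\frac{dU_z}{dz}=\frac c{1+z^2}.$$
The posterior odds of the atom are
$$\Gamma=\frac\epsilon{1-\epsilon}(1+z^2)^{n/2}e^{-z^2|U_z|^2/2}.$$
Optimality of the median gives $|\nabla h_0(c)|\le\Gamma$. By (8), $|c|\le C\sqrt n\,\Gamma$ whenever $\Gamma$ is below an absolute constant.

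As long as $|U_z-Z_0|\le1$, we have $|U_z|^2\ge n-(T+2)\sqrt n$. Since $z^2-\log(1+z^2)\ge\min(z^2,z^4)/4$, for large $n$ this yields
$$\Gamma\le C_T\,\epsilon\exp\big(-n\min(z^2,z^4)/16\big).$$
The length of the path $U$ up to that time is therefore at most $C\sqrt n\int\Gamma\,dz\le C_T\,\epsilon n^{1/4}$. For large $n$ this is less than one, so the bound holds for all $z$. Thus $U_z$ converges, $Z_t$ has the same limit, and $|Z_1-Z_0|\le C_T\,\epsilon n^{1/4}$. ∎
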